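# THE SIZE OF FINITE MODELS FOR THE QUADRATIC TRANSPORTATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Table of Contents**

1. Introduction
2. Formulating the question
3. Lumping
4. A lower bound
5. Local prices
6. Pooling
7. Existence of small models

References

## 1. Introduction

We determine the growth exponent of the smallest linear program that can stand in for the transportation problem on a $d$-dimensional cube, when unit cost is squared distance.

The question comes from a remark in Faden's 1969 paper on the abstract transportation problem. To compute with a continuum of sources and sinks, one usually cuts it into regions and treats each region as a point. Faden denied that this lumping is necessary. In his view computation needs only a description of the possible answers by few parameters, and lumping is just one such description. He did not say whether any other is more economical, or how few parameters will do.

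The answer depends on the cost. If the cost is a metric, no linear summary of the data is essentially shorter than lumping. For squared distance the situation is different. Fix $d$, and ask for one linear program that gives the minimum cost to within $\varepsilon$ for every pair of probability distributions on the cube, the distributions entering only through fixed integrals. We show that the least number of variables and constraints is

$$\varepsilon^{-\beta+o(1)}\quad\text{as }\varepsilon\to0,\qquad\text{where }\ \beta=\max\{2d/3,\ d-1\}. \tag{1}$$

Lumping needs on the order of $\varepsilon^{-d}$ regions, so it is not optimal in any dimension. In the plane it needs $\varepsilon^{-2}$ regions before any shipping variable is counted, whereas a whole program of size $\varepsilon^{-4/3+o(1)}$ suffices. That program also yields prices which are exactly feasible on the continuum.

The lower bound in (1) holds for every method that sees the data through fixed integrals, however it processes them. Thus insisting on a finite linear program costs nothing in the exponent.

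## 2. Formulating the question

Let $\Omega=[0,1)^d$, and let $\mu,\nu$ be Borel probabilities on $\Omega$. A *flow* is a measure $\phi$ on $\Omega\times\Omega$ with marginals $\mu$ and $\nu$. Put

$$T(\mu,\nu)=\inf_\phi\int|x-y|^2\,d\phi .$$

A pair of bounded Borel functions $(p,q)$ is a *price system* if $q(y)-p(x)\le|x-y|^2$ for all $x,y\in\Omega$. We use the duality theorem (Faden, Theorems 11 and 17):

$$T(\mu,\nu)=\max\Big\{\int q\,d\nu-\int p\,d\mu\ \Big|\ (p,q)\text{ a price system}\Big\}. \tag{2}$$

**Definition:** A *model of size $n$* consists of a polyhedron $\Pi\subset\mathbb R^n$, given by at most $n$ linear equations and inequalities, and bounded Borel functions $p_0,\dots,p_n,q_0,\dots,q_n$ on $\Omega$. Write $p_\theta=p_0+\sum\theta_ip_i$ and $q_\theta=q_0+\sum\theta_iq_i$. The model has *accuracy* $\varepsilon$ if

$$\sup_{\theta\in\Pi}\Big(\int q_\theta\,d\nu-\int p_\theta\,d\mu\Big)$$

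is within $\varepsilon$ of $T(\mu,\nu)$ for all $\mu$ and $\nu$.

By finite duality, one may equally think of a minimum problem with fixed matrix and costs, whose right-hand sides are integrals against $\mu$ and $\nu$. Lumping is the case in which these integrals are the masses of regions.

We pause to describe earlier work. Lumping into cubes of side about $\varepsilon$ gives a model of size $O(\varepsilon^{-2d})$. Auricchio, Bassetti, Gualandi and Veneroni ship along one coordinate at a time, which reduces this to $O(\varepsilon^{-d-1})$. Jacobs and Phillips combine that reduction with fast flow algorithms. Alfonsi, Coyaud, Ehrlacher and Lombardi replace regions by general test functions and obtain rates for particular choices; see also De Pascale, Nenna and Pinheiro. These programs are semi-infinite, since one price constraint remains for each pair $(x,y)$. We know of no earlier finite model, valid for all $\mu$ and $\nu$, with exponent below $d$.

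Several of our tools are borrowed. The projection argument of Section 4 is in the manner of Ismagilov. The rate $n^{-3/(2d)}$ occurring there is the mean-square width of ridge functions found by Siegel and Xu; for $d=1$ the corresponding uniform width is due to Gluskin. That auxiliary variables can greatly shrink a polyhedral approximation is the lesson of Ben-Tal and Nemirovski. Random pooling is familiar from data sketching (Cormode and Muthukrishnan), and the combinatorial step of Lemma 4 is modeled on Buhrman, Miltersen, Radhakrishnan and Venkatesh. Inequality (17) is a local form of one studied by Carlier, and rests on Minty's parametrization. The main new difficulty is to verify the continuum of price constraints with hardly more inequalities than there are parameters.

## 3. Lumping

We start with two easy results.

**Theorem 1:** Suppose $\Omega$ is divided into $n$ Borel regions, and $T(\mu,\nu)$ is determined to within $\varepsilon$ by $\nu$ and the $\mu$-masses of the regions. Then $n\ge c\,\varepsilon^{-d}$, where $c>0$ depends only on $d$.

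**Proof:** Some region has volume at least $1/n$, so it contains points $x,x'$ with $|x-x'|\ge\frac12n^{-1/d}$. The function $|x-y|^2-|x'-y|^2$ is affine in $y$, with gradient of length $2|x-x'|$. Hence its absolute value is at least $\frac12|x-x'|$ at some $y\in\Omega$. Let $\nu$ be the unit mass at $y$. The unit masses at $x$ and $x'$ cannot be told apart, so $\frac12|x-x'|\le2\varepsilon$. QED

**Theorem 2:** Let the cost be the metric of a bounded separable metric space. Suppose the minimum cost is determined to within $\varepsilon$ by $\nu$ and the $\mu$-integrals of $n$ fixed bounded Borel functions. Then some lumping into at most $n+1$ regions has accuracy $4\varepsilon$.

**Proof:** Suppose there were $n+2$ points at mutual distances exceeding $2\varepsilon$. They would carry a non-zero signed measure annihilating the constants and the $n$ functions. Normalize its positive and negative parts to probabilities $\mu,\mu'$, and take $\nu=\mu$. The minimum cost is zero for $\mu$ and exceeds $2\varepsilon$ for $\mu'$, a contradiction.

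So there are at most $n+1$ points such that every point is within $2\varepsilon$ of one of them. Lumping to these points alters each unit cost by at most $4\varepsilon$. QED

From here on the cost is $|x-y|^2$.

## 4. A lower bound

In this section $c$ and $C$ are positive constants depending only on $d$.

**Theorem 3:** Given $n\ge1$ bounded Borel functions on $\Omega$, there are probabilities $\mu,\mu',\nu$ such that each function has the same integral under $\mu$ and $\mu'$, while

$$T(\mu',\nu)-T(\mu,\nu)\ge c\,n^{-1/\beta}.$$

In particular, a model of accuracy $\varepsilon$ has size at least $c\,\varepsilon^{-\beta}$.

**Proof:** Let $V$ be spanned by the given functions and $1,x_1,\dots,x_d,|x|^2$, and let $n'$ be its dimension. Let $\delta$ be the supremum, over $y\in\Omega$ and real $t$, of the uniform distance from $(x\cdot y-t)_+$ to $V$. We first show that $\delta\ge cn^{-1/\beta}$, allowing complex scalars for this purpose.

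Write $x=(\bar x,x_d)$ and $e(t)=e^{2\pi it}$. For a function $\Phi$ of period one, put

$$\Phi_{\zeta t}(x)=\Phi(x_d+\zeta\cdot\bar x-t),\qquad\zeta\in[0,1]^{d-1},\ t\in[0,1].$$

Suppose $\Phi''$ is a measure with total variation $\|\Phi''\|$ per period. Taylor's formula writes $\Phi_{\zeta t}$ as an affine function plus a superposition of the functions above, with $y=\frac12(\zeta,1)$. Hence

$$\operatorname{dist}_\infty(\Phi_{\zeta t},V)\le C\delta\,\|\Phi''\|. \tag{3}$$

Let $P$ be the orthogonal projection on $V$ in $L^2(\Omega)$, and let $e_{m\zeta}(x)=e(mx_d+m\zeta\cdot\bar x)$. Then

$$\sum_{m\ge1}m^{d-1}\int\|Pe_{m\zeta}\|^2\,d\zeta\le n'. \tag{4}$$

(For any $g\in L^2(\Omega)$, Parseval's theorem in $x_d$ and Plancherel's in $\bar x$ give $\sum_{m\ge1} m^{d-1}\int|\langle g,e_{m\zeta}\rangle|^2d\zeta\le\|g\|^2$. Sum this over an orthonormal basis of $V$.)

Take $\Phi(t)=\sum_{m\ne0}m^{-2}e(mt)$. This is a periodic parabola, so $\|\Phi''\|$ is finite. Let $L=\lceil(2n')^{1/d}\rceil$. Then

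$$C\delta^2\ge\iint\|\Phi_{\zeta t}-P\Phi_{\zeta t}\|^2dt\,d\zeta\ge\sum_{L<m\le2L}m^{-4}\int\big(1-\|Pe_{m\zeta}\|^2\big)d\zeta\ge\frac{L-n'L^{1-d}}{(2L)^4}.$$

(The three steps use (3), Parseval's theorem in $t$, and (4).) Thus $\delta\ge cn^{-3/(2d)}$.

Next let $d\ge2$, and let $L$ be the least integer with $L^{d-1}>16n'$. Take the modulated Fejér kernel

$$\chi(t)=\sum_{|m|<L}(1-|m|/L)\,e((2L+m)t).$$

It satisfies $\|\chi\|_1=1$, $\|\chi\|_\infty=L$ and $\|\chi\|_2^2\ge2L/3$. The functions $\chi_{\zeta t}$ have the same norms on $\Omega$. Bernstein's inequality gives $\|\chi''\|_1\le CL^2$, so by (3), $\chi_{\zeta t}/L$ is within $CL\delta$ of $V$.

Suppose $CL\delta<1/3$. Then some $g\in V$ has $\|g\|_2\le4/3$ and $|\langle g,\chi_{\zeta t}\rangle|\ge2/3-1/3$. Hence $\|P\chi_{\zeta t}\|\ge1/4$ for all $\zeta,t$. But (4) gives

$$\iint\|P\chi_{\zeta t}\|^2dt\,d\zeta\le n'L^{1-d}<1/16.$$

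This contradiction shows that $\delta\ge cn^{-1/(d-1)}$, and completes the bound on $\delta$.

Now choose $\rho(x)=(x\cdot y-t)_+$ at distance more than $\delta/2$ from $V$. Since $V$ has finite dimension, compactness shows that the distance already exceeds $\delta/2$ on some finite subset of $\Omega$. By the Hahn–Banach theorem, and since $1\in V$, that subset carries probabilities $\mu,\mu'$ which agree on $V$ and satisfy $\int\rho\,d(\mu-\mu')\ge\delta$.

Let $\nu$ put mass $w=\mu\{x\mid x\cdot y>t\}$ at $y$ and the rest at the origin. For a flow from $\mu'$ to $\nu$, the mean inner product of source and sink is at most $\int\rho\,d\mu'+tw$. For $\mu$, sending $\{x\cdot y>t\}$ to $y$ attains $\int\rho\,d\mu+tw$. The second moments agree, so $T(\mu',\nu)-T(\mu,\nu)\ge2\delta$. QED

## 5. Local prices

The rest of the paper constructs a model that nearly meets this bound. This section replaces a price function by a hierarchy of local versions, each nearly affine on most small cells. Section 6 stores these economically, by letting many cells share coefficients. Section 7 checks the price constraints recursively, letting many pairs of cells share one subproblem.

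The substitution

$$p(x)=2u(x)-|x|^2,\qquad q(y)=|y|^2-2v(y) \tag{5}$$

turns the price constraint into $u(x)+v(y)\ge x\cdot y$. Call $(F,G)$ a *regular pair* if $F$ and $G$ are mutually conjugate convex functions, $F$ is Lipschitz on $\mathbb R^d$, and $G$ is Lipschitz on $(-5d,5d)^d$, both with constant $K_0=5d^{3/2}$.

**Lemma 1:** If $u(x)+v(y)\ge x\cdot y$ on $\Omega\times\Omega$, there is a regular pair with $F\le u$ and $G\le v$ on $\Omega$.

**Proof:** Put $G(y)=\sup_{x\in\Omega}[x\cdot y-u(x)]$ on $[-5d,5d]^d$, and $G=+\infty$ elsewhere. Let $F$ be its conjugate. QED

Fix a regular pair. Everything in this section and the next is stated for $F$, and holds equally with $F$ and $G$ interchanged.

Fix an integer $s\ge d+4$ divisible by 3, and let $B\ge3$ be a large integer. Put

$$h_j=B^{-j},\qquad\tau=B^{-2s}.$$

For $0\le j\le2s$, the *cells of level $j$* are the half-open cubes of side $h_j$ tiling $\Omega$. Such a cell is named by $j$ *digits*, each in $\{0,\dots,B-1\}^d$. For a cell $Q$, let $c_Q$ be its lowest corner, $Q^-$ its parent, and $Q^*$ the closed concentric cube of three times the side. In this section $C$ depends only on $d$.

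Let $\sigma(Q)$ be the diameter of the set of subgradients of $F$ at points of $Q^*$. For $Q$ of level $j\ge k$, put

$$a_k(Q)=h_j\min\{B\sigma(Q),\,h_k\}.$$

Since $\sigma(Q)\le\sigma(Q^-)$, we have, wherever the terms are defined,

$$a_k(Q)\le a_k(Q^-)/B,\qquad a_{k+1}(Q)\le a_k(Q)\le Ba_{k+1}(Q). \tag{6}$$

**Lemma 2:** The sum of $\sigma(Q)$ over the cells of level $j$ inside one cell of level $k$ is at most $CB^{(d-1)(j-k)}$.

**Proof:** Let $z$ be the center of $Q$, and $h=h_j$. Let $\Delta(Q)$ be the sum, over the coordinate vectors $e$, of

$$F(z+3dhe)-2F(z)+F(z-3dhe).$$

Subtract from $F$ a tangent plane at $z$. By convexity, the remainder lies between $0$ and $\Delta(Q)$ on the convex hull of the points $z\pm3dhe$. This hull contains all points within $h$ of $Q^*$, so $\sigma(Q)\le2\Delta(Q)/h$.

Along a row of cells in direction $e$, the second differences in that direction telescope to at most $6d$ first differences, each at most $Ch$ in size. There are $B^{(d-1)(j-k)}$ rows in each direction. QED

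Put $\Lambda=9d^{3/2}$. For a cell $Y$ of level $k$, define

$$F_Y(x)=\max\{x\cdot y-G(y)\mid|y-c_Y|\le\Lambda h_k\}.$$

Then $F_Y\le F$, and $F_{Y'}\le F_Y$ for each child $Y'$ of $Y$. Also $F_Y(x)-x\cdot c_Y$ is Lipschitz on $\mathbb R^d$ with constant $\Lambda h_k$. However, $F_Y$ may bend where $F$ does not. The next lemma repairs this.

**Lemma 3:** There are functions $f_Y$ on $\Omega$, one for each cell $Y$ of level $k\le s-2$, with the following properties.

(a) $F_Y\le f_Y\le\min\{F,\ F_Y+Ch_k^2\}$.

(b) On each cell $Q$ of level at least $k$, there is an affine function $\ell^Y_Q$ with $|f_Y-\ell^Y_Q|\le Ca_k(Q)$.

(c) Let $k<s-2$, and let $Y'$ be a child of $Y$. On each cell $Q$ of level at least $k+1$, there is an affine function $m_Q\ge0$ with $|f_Y-f_{Y'}-m_Q|\le Ca_k(Q)$. If the level exceeds $k+1$, then $m_Q\ge m_{Q^-}$ on $Q$.

**Proof:** Call $Q$ *$k$-calm* if its level is at least $k$ and $\sigma(Q)\le h_k$. Subcells of a $k$-calm cell are $k$-calm, and so are $(k+1)$-calm cells. Put $K=(3\Lambda+2)\sqrt d$.

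Outside the $k$-calm cells, let $f_Y=F_Y$. Now let $Q$ be a maximal $k$-calm cell, of level $j$. Call it *near* $Y$ if $F-F_Y\le Kh_jh_k$ at some point of $Q$, and *far* otherwise. On a near cell let $f_Y=F$. On a far cell let

$$f_Y(x)=F_Y(c_Q)+(x-c_Q)\cdot c_Y+2\Lambda\sqrt d\,h_jh_k,$$

so that there

$$\Lambda\sqrt d\,h_jh_k\le f_Y-F_Y\le3\Lambda\sqrt d\,h_jh_k,\qquad F-f_Y\ge2\sqrt d\,h_jh_k. \tag{7}$$

Suppose $Q$ is near, as witnessed by $x_0$. Let $y$ attain the maximum in $F_Y(x_0)$, and let $y_0$ be a subgradient of $F$ at $x_0$. For $|x-x_0|=h_j$ we have

$$y\cdot(x-x_0)\le F(x)-F(x_0)+Kh_jh_k\le y_0\cdot(x-x_0)+(K+1)h_jh_k.$$

Hence $|y-y_0|\le(K+1)h_k$. It follows that $F(x)-x\cdot c_Y$ is Lipschitz on $Q$ with constant $Ch_k$, and that $F-F_Y\le Ch_jh_k$ throughout $Q$. With (7), this proves (a).

It also shows that, on any cell $Q$ of level $j\ge k$,

$$\text{the oscillation of }f_Y(x)-x\cdot c_Y\text{ is at most }Ch_jh_k. \tag{8}$$

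(If $Q$ is $k$-calm, this has just been seen. Otherwise every maximal $k$-calm cell meeting $Q$ lies inside $Q$, so $|f_Y-F_Y|\le Ch_jh_k$ on $Q$.)

If $Q$ is not $k$-calm, then $a_k(Q)=h_jh_k$, and (8) gives (b). If it is, then $f_Y$ is affine or equal to $F$ on $Q$. There $F$ exceeds its tangent plane at the center by at most $\sqrt d\,h_j\sigma(Q)$. This proves (b).

For (c), put $\psi=f_Y-f_{Y'}$. We check that $\psi\ge0$. Outside the $k$-calm cells, $\psi=F_Y-F_{Y'}$. On a cell near $Y$, $\psi=F-f_{Y'}$. Inside a cell far from $Y$, every maximal $(k+1)$-calm cell is far from $Y'$, because $F_{Y'}\le F_Y$. So there $\psi\ge0$ follows from (7) and $B\ge3$.

Put $b(Q)=\sqrt d\,a_k(Q)/B$, and distinguish three kinds of cell.

1. $Q$ is not $(k+1)$-calm. Then $a_k(Q)=h_jh_k$, and by (8) the oscillation of $\psi$ on $Q$ is at most $Ca_k(Q)$. Let $m_Q=\max\{0,\inf_Q\psi-b(Q)\}$.
2. $Q$ is $(k+1)$-calm, and the near/far alternative is the same for $Y$ and $Y'$. Then $\psi$ is affine on $Q$. Let $m_Q=\psi$.
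3. $Q$ is $(k+1)$-calm, and lies in a cell near $Y$ and in a cell far from $Y'$. Then $\psi$ is $F$ minus an affine function, $b(Q)=\sqrt d\,h_j\sigma(Q)$, and $\psi\ge2b(Q)$ by (7). Let $m_Q$ be a tangent plane of $\psi$ at the center, lowered by $b(Q)$. Then $\psi-2b(Q)\le m_Q\le\psi-b(Q)$.

In each case $0\le m_Q\le\psi\le m_Q+Ca_k(Q)$. The inequality $m_Q\ge m_{Q^-}$ is immediate for the first two kinds. For the third, $Q^-$ is of the first or third kind, and (6) gives

$$m_Q\ge\psi-2b(Q)\ge\max\{0,\psi-b(Q^-)\}\ge m_{Q^-}.$$

QED

## 6. Pooling

From now on $C$ may depend on $d$ and $s$, but not on $B$ or on the regular pair.

For $0\le k<s$ and $k<j\le2s$, put

$$r_{kj}=(d-1)(j-k)+2s-j,\qquad D_{kj}=B^{\max\{0,\,2s-j-k\}}.$$

A *trial* is an integer $i$ with $0\le i<B^{2s}$. A *$(k,j)$-mark* is a function, with values in $\{1,\dots,B\}$, of digits $k+1,\dots,j$ and of the residue of $i$ modulo $D_{kj}$. For each $(k,j)$ we draw $r_{kj}$ marks, all values being independent and uniform.

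Call $(k,j)$ a *type* if $0\le k\le s-2$ and $k+4\le j\le2s-k$. A *key* of this type is a list containing

- digits $1,\dots,k+3$ and digit $j$;
- optionally digit $k+4$, digit $j-1$, or both;
- between $r_{kj}-d$ and $r_{kj}+1$ marks, taken from the $(k,j)$-, $(k,j-1)$- and $(k+1,j)$-marks.

There are at most $C$ keys. Two keys of the same type are *adjacent* if one contains the other. Any two keys of one type are joined by a chain of adjacent keys, since items can be added and removed one at a time.

In each trial a key divides $\Omega$ into *pools*: two cells of level $j$ lie in the same pool if they agree on every item of the key. A function is *pooled* if, on each pool, it is the $h_j$-periodic extension of a single affine function on a cell. The non-negative pooled functions form a cone with $2d$ generators per pool, namely the distances to the faces of the cell.

**Definition:** $\mathcal K_k$ is the convex cone generated by

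- the non-negative functions that are affine on each cell of level $4s/3$;
- the non-negative pooled functions, for all trials and all keys of types $(l,j)$ with $l\ge k$.

We write $f\preceq_kg$ if $g-f\in\mathcal K_k$, and "$f\preceq_kg$ on $X$" if $(g-f)1_X\in\mathcal K_k$.

Each generator is supported in one cell of level $k+1$. The generators in different cells of level $k$ are translates of each other. Also $\mathcal K_{k+1}\subset\mathcal K_k$, and $k+3\le4s/3$.

Let us count the generators. Types with $j\le4s/3$ are redundant. For any other type $(l,j)$, a key has at most $B^{ld+6d+r_{lj}+1}$ pools, and gives at most $BD_{lj}$ different partitions as the trial varies. The product of these numbers is $B$ to the power

$$6d+2+(d-1)j+2(2s-j).$$

This is linear in $j$. Evaluating at $j=4s/3$ and $j=2s$, we find that

$$\mathcal K_k\text{ has at most }CB^{2s\beta+6d+2}\text{ generators.} \tag{9}$$

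A *rule* $U$ for a key of type $(k,j)$ assigns to each cell $Q$ of level $j$, in each trial, a set $U(Q)$ which is either the pool of $Q$ or empty. Put $w_k(Q)=a_k(Q^-)$. The *load* and the *defect* of the rule are the functions

$$\sum_Qw_k(Q)1_{U(Q)}\qquad\text{and}\qquad\sum_Qw_k(Q)\,|1_{U(Q)}-1_Q|.$$

**Lemma 4:** For large $B$ the marks can be fixed, independently of the regular pair, so that the following holds. Every key of type $(k,j)$ has a rule whose load is at most $2h_kh_{j-1}$ in each trial, and whose defect, averaged over trials, is everywhere at most $CB^{d+4}\tau$.

**Proof:** A *group* consists of the cells of level $j$ with given digits $1,\dots,k+3$ and $j$. Every pool lies in one group. Divide the trials into consecutive *batches* of $D=D_{k+1,j}$. Within one group and batch, the values of the marks in the key are independent.

For a set $E$ of cells in a group, let $Z(E)$ be the sum, over the batch, of $|E|$ minus the number of pools meeting $E$. Put $n_0=B^{r_{kj}-d}$ and $N=B^{2sd}$. If the cells are revealed one at a time, each joins an earlier cell's pool with conditional probability at most $|E|/n_0$. So the expectation of $e^{Z(E)}$ is at most $\exp(2D|E|^2/n_0)$, and

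$$Z(E)\le D|E|\Big(\frac{2|E|}{n_0}+\frac{3\log N}{D}\Big) \tag{10}$$

fails with probability at most $N^{-3|E|}$. Summing over non-empty $E$ gives at most $2N^{-2}$. Up to translation and periodicity in $i$, there are at most $CB^{4d+2}$ combinations of key, group and batch. For large $B$ we can therefore fix the marks so that (10) always holds.

Fix a group, a batch, and a non-empty set $S$ of cells in the group. Put

$$\delta=4|S|/n_0+3(\log N)/D.$$

Starting from $E=S$, repeatedly adjoin any outside cell that shares a pool with a member of $E$ in more than $2\delta D$ trials. Each step raises $Z(E)$ by more than $2\delta D$. By (10), the process stops before $|E|$ reaches $2|S|$.

Again by (10), every non-empty $E'\subset E$ has a member that shares its pool with another member of $E'$ in at most $2\delta D$ trials. (Summed over the batch, the number of members that are not alone is at most $2Z(E')$.) Put such a member last, and repeat. This orders $E$ so that each member is first in its pool in all but at most $2\delta D$ trials.

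For $Q\in S$, let $U(Q)$ be the pool of $Q$ when $Q$ is the first member of $E$ in it, and empty otherwise. These sets are disjoint in each trial. The function $\sum_{Q\in S}|1_{U(Q)}-1_Q|$ is at most 2. On a cell of $E$ it vanishes when that cell is first in its pool. On any other cell it vanishes when the pool misses $E$. So its average over the batch is everywhere at most $4\delta$.

Apply this separately to the sets $S_\lambda$ of cells with $\lambda/2<w_k(Q)\le\lambda$, where $\lambda$ runs through those numbers $2^{-m}h_kh_{j-1}$, $m\ge0$, that exceed $\tau$. Give all other cells empty sets; they add at most $\tau$ to the defect. The load is at most $\sum\lambda\le2h_kh_{j-1}$.

By Lemma 2, the total weight of a group is at most

$$B^d\cdot Bh_{j-1}\cdot CB^{(d-1)(j-1-k)}=CB^{r_{kj}+3}\tau.$$

Thus $\lambda|S_\lambda|/n_0\le CB^{d+3}\tau$. Also $\lambda/D\le B^2\tau$. So each $S_\lambda$ adds at most $4\lambda\delta\le CB^{d+3}\tau$ to the average defect, and there are at most $C\log B$ values of $\lambda$. QED

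The marks, and hence the cones, are now fixed. The next lemma is the heart of the construction. It turns the inequalities between local prices into inequalities that the small cones can verify.

**Lemma 5:** For large $B$ there are functions $\hat f_Y$ in the span of $\mathcal K_k$, one for each cell $Y$ of level $k\le s-2$, with the following properties.

(a) $\hat f_{Y'}\preceq_k\hat f_Y$ if $k<s-2$ and $Y'$ is a child of $Y$.

(b) Let $A$ be affine, and let $X$ be a cell of level $k$ or $k+1$. If $f_Y\ge A$ on $X$, then $\hat f_Y\succeq_kA-h_{k+1}^2$ on $X$. If $f_Y\le A$ on $X$, then $\hat f_Y\preceq_kA+h_{k+1}^2$ on $X$.

(c) $\hat f_\Omega\le F+CB^{d+5}\tau$ on $\Omega$.

**Proof:** Choose a rule for every key by Lemma 4. Let $U_{kj}$ be the rule for the key consisting of the compulsory digits and all the $(k,j)$-marks. At level $k+3$, put $U_{k,k+3}(Q)=Q$.

To the rules of type $(k,j)$ we add the following.

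- The rule $U^+_{k,j-1}$, which assigns to $Q$ the cells in $U_{k,j-1}(Q^-)$ having the same last digit as $Q$.
- The rule $U_{k+1,j}$, provided $k<s-2$ and $j<2s-k$.

Each is a rule for some key of type $(k,j)$, since $r_{k,j-1}=r_{kj}-d+2$ and $r_{k+1,j}=r_{kj}-d+1$. (For $j=k+4$ all pools are single cells.) By (6), every rule of type $(k,j)$, old or new, has load at most $2h_kh_{k+3}$ and average defect at most $CB^{d+5}\tau$.

Now work in one trial, and define

$$W_k=B\tau+\sum_j\ \sum_{U,U'}\ \sum_Qw_k(Q)\,|1_{U(Q)}-1_{U'(Q)}|.$$

The middle sum is over pairs of our rules of type $(k,j)$ whose keys are adjacent or equal. Each inner sum is pooled for the larger key. The bounds on loads and defects give

$$0\preceq_kW_k\preceq_kCh_kh_{k+3},\qquad\text{average of }W_k\le CB^{d+5}\tau. \tag{11}$$

Given affine functions $\gamma_Q$ on the cells of level $j$, let $U[\gamma]$ be the sum over $Q$ of the periodic extension of $\gamma_Q$, multiplied by $1_{U(Q)}$. Suppose $|\gamma_Q|\le Cw_k(Q)$ on each $Q$. Then any two of our rules of type $(k,j)$ satisfy

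$$\pm\big(U[\gamma]-U'[\gamma]\big)\preceq_kCW_k. \tag{12}$$

Indeed, for adjacent or equal keys, $U(Q)\setminus U'(Q)$ and $U'(Q)\setminus U(Q)$ are unions of pools of the larger key, and $Cw_k(Q)\pm\gamma_Q\ge0$. The general case follows along a chain of keys. At the last level $J=2s-k$, the load of $U_{kJ}$ is at most $2B\tau$. So the same bound on $\gamma$ gives

$$\pm U_{kJ}[\gamma]\preceq_kCW_k. \tag{13}$$

For a family $\ell$ of affine functions on the cells of levels $k+3,\dots,J$, let $\ell^-_Q$ be the restriction of $\ell_{Q^-}$ to $Q$. Define the linear operation

$$L_k\ell=U_{k,k+3}[\ell]+\sum_{j=k+4}^JU_{kj}[\ell-\ell^-].$$

Let $Y'$ be a child of $Y$. Take $\ell^Y,\ell^{Y'},m$ from Lemma 3, and put $\gamma=\ell^Y-\ell^{Y'}-m$. Then $|\gamma_Q|\le Ca_k(Q)$, and

$$L_k\ell^Y-L_{k+1}\ell^{Y'}=L_km+L_k\gamma+(L_k-L_{k+1})\ell^{Y'}. \tag{14}$$

The first term on the right lies in $\mathcal K_k$, because $m\ge0$ and $m\ge m^-$. Since $U_{k,j-1}[\gamma]=U^+_{k,j-1}[\gamma^-]$, the second term equals

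$$\sum_{j=k+4}^J\big(U^+_{k,j-1}[\gamma^-]-U_{kj}[\gamma^-]\big)+U_{kJ}[\gamma].$$

With $\gamma'=\ell^{Y'}-(\ell^{Y'})^-$, the third term equals

$$\sum_{j=k+4}^{J-1}\big(U_{kj}[\gamma']-U_{k+1,j}[\gamma']\big)+U_{kJ}[\gamma'].$$

Each of $\gamma,\gamma^-,\gamma'$ is bounded by $Cw_k$. So (12) and (13) show that (14) is $\succeq_k-C_1W_k$, for some constant $C_1$.

Define $\hat f_Y$ to be the average over trials of

$$L_k\ell^Y+C_1\sum_{l=k}^{s-2}W_l.$$

Then (a) follows, since $\mathcal K_k$ is convex.

For (b), note that $U_{k,k+3}[\ell^Y]$ is affine on each cell of level $k+3$, and is within $Ch_kh_{k+3}$ of $f_Y$. Each remaining term of $L_k\ell^Y$ is a pooled function bounded by $Ch_kh_{k+3}$. It therefore lies between $\pm Ch_kh_{k+3}$ in the order $\preceq_k$. By (11), so does each $W_l$. Finally, $Ch_kh_{k+3}\le h_{k+1}^2$ for large $B$.

For (c), replace every set $U_{0j}(Q)$ by $Q$. Then $L_0\ell^\Omega$ telescopes to a function within $C\tau$ of $f_\Omega\le F$. The replacement changes its value by at most $C$ times the sum of the defects. Now average, and use (11). QED

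## 7. Existence of small models

We can now assemble the program.

**Theorem 4:** For every $d\ge1$ and $\alpha>0$, and all sufficiently small $\varepsilon$, there is a model of size at most $\varepsilon^{-\beta-\alpha}$ with these properties:

(a) $(p_\theta,q_\theta)$ is a price system for every $\theta\in\Pi$;

(b) for every price system $(p,q)$ there is a $\theta\in\Pi$ with $p_\theta\le p+\varepsilon/2$ and $q_\theta\ge q-\varepsilon/2$ throughout $\Omega$.

**Proof:** Let $M$ be an integer depending only on $d$, to be chosen below. A *block* of level $k\le s-2$ is a pair $(X,Y)$ of cells of that level. Its *node* is the triple

$$\omega=\big(k,\ c_X+c_Y,\ (c_X/h_k)\bmod M\big).$$

There are at most $(2M)^dB^{kd}$ nodes of level $k$. Let $\Omega_k=[0,h_k)^d$, and let $\xi,\eta$ be lowest corners of children of $\Omega_k$. The child block with corners $c_X+\xi$ and $c_Y+\eta$ has a node $\omega'$ that depends only on $(\omega,\xi,\eta)$.

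For each node $\omega$ of level $k$, the program has two unknown functions $u_\omega,v_\omega$. They lie in the span of the generators of $\mathcal K_k$ supported in $\Omega_k$. For $k<s-2$ and each $(\omega,\xi,\eta)$, there is an unknown number $t$, with the constraints

$$\begin{aligned}u_\omega(a)&\succeq_ku_{\omega'}(a-\xi)+(a-\xi)\cdot\eta+t&&\text{on }\xi+\Omega_{k+1},\\ v_\omega(b)&\succeq_kv_{\omega'}(b-\eta)+\xi\cdot b-t&&\text{on }\eta+\Omega_{k+1}.\end{aligned} \tag{15}$$

For each node of level $k=s-2$ there is an unknown $t$, with the constraints

$$u_\omega\succeq_kt,\qquad v_\omega\succeq_kdh_k^2-t\qquad\text{on }\Omega_k. \tag{16}$$

The prices $(p_\theta,q_\theta)$ are obtained by (5) from the two functions at the single node of level 0.

Each relation in (15) and (16) says that a function is a non-negative combination of the generators supported in $\Omega_k$. By (9), there are at most $CB^{2s\beta+6d+2-kd}$ of these. The relation therefore needs at most that many non-negative variables and linear equations. Each node has at most $2B^{2d}$ relations, so the model has size at most $CB^{2s\beta+8d+2}$.

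First we verify (a). All generators are non-negative. Hence (16) gives $u_\omega(a)+v_\omega(b)\ge a\cdot b$ at the last level. Adding the two lines of (15) passes this inequality from the children of a node to the node itself. So it holds at level 0.

Next we verify (b). Given a price system, take the regular pair of Lemma 1. Let $G_X,g_X,\hat g_X$ be the counterparts for $G$ of $F_Y,f_Y,\hat f_Y$.

We use the standard proximal map $\pi$ of $F$ (see Minty). For each $z$, $\pi(z)$ is the unique point at which $z-\pi(z)$ is a subgradient of $F$, and $\pi$ is Lipschitz with constant 1. The *offset* of a block of level $k$ is

$$\rho=|c_X-\pi(c_X+c_Y)|/h_k.$$

Call the block *active* if $\rho\le K_0$. The block of level 0 is active, because $-\pi(0)$ is a subgradient of $F$. Two blocks with the same node have the same $c_X+c_Y$, and their corners $c_X$ are at least $Mh_k$ apart. So if one is active, the other has offset at least $M-K_0$. We take $M>2K_0$, so that a node has at most one active block.

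Given $(x,y)$, put $x'=\pi(x+y)$ and $y'=x+y-x'$. Then $F(x')+G(y')=x'\cdot y'$. If $(x,y)$ lies in a block of level $k$ and offset $\rho$, then $|x-x'|=|y-y'|$ differs from $\rho h_k$ by at most $3\sqrt d\,h_k$. For an active block, it follows that $x'$ and $y'$ are within $\Lambda h_k$ of $c_X$ and $c_Y$. Using them in the definitions of $G_X$ and $F_Y$, we obtain

$$F_Y(x)+G_X(y)-x\cdot y\ \ge\ -(x-x')\cdot(y-y')=|x-x'|^2\qquad\text{on }X\times Y. \tag{17}$$

Call a node *busy* if it has an active block $(X,Y)$, and *idle* otherwise. At an idle node of level $k$, put $u_\omega=v_\omega=dh_k^2$. At a busy node, write $x=c_X+a$ and $y=c_Y+b$, and put

$$u_\omega(a)=\hat f_Y(x)-a\cdot c_Y,\qquad v_\omega(b)=\hat g_X(y)-c_X\cdot y. \tag{18}$$

Thus $u_\omega(a)+v_\omega(b)-a\cdot b=\hat f_Y(x)+\hat g_X(y)-x\cdot y$.

Suppose $\omega$ is busy, and the child of its active block at $(\xi,\eta)$ is also active. With $t=-\xi\cdot c_Y$, the constraints (15) reduce to Lemma 5(a) for $F$ and for $G$.

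In the remaining cases we separate the two sides of (15) by constants. A *ceiling* for a node of level $k$ is a sum $A+A'$ of constants with $u_\omega\preceq_kA$ and $v_\omega\preceq_kA'$ on $\Omega_k$. A *floor* for $(\omega,\xi,\eta)$ is a sum $A+A'$ of constants with

$$u_\omega(a)-(a-\xi)\cdot\eta\succeq_kA,\qquad v_\omega(b)-\xi\cdot b\succeq_kA'$$

on the two cells in (15). If some floor is at least as large as some ceiling of $\omega'$, then $t$ can be chosen to satisfy (15).

An idle node has ceiling $2dh_k^2$. For a busy node, replace $\hat f_Y,\hat g_X$ in (18) by $F_Y,G_X$. The resulting functions are Lipschitz on $\mathbb R^d$ with constant $\Lambda h_k$. At $(x'-c_X,\,y'-c_Y)$ their sum is at most $\Lambda^2h_k^2$, since $F_Y(x')+G_X(y')\le x'\cdot y'$. So the sum of their suprema over $\Omega_k$ is at most $5\Lambda^2h_k^2$. By Lemmas 3(a) and 5(b), the node has ceiling $K_1h_k^2$, where $K_1\ge2d$ depends only on $d$.

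If $\omega$ is idle, $dh_k^2/2$ is a floor. This exceeds $K_1h_{k+1}^2$ for large $B$.

Finally, let $\omega$ be busy, and let the child of its active block have offset $\rho>K_0$. Replace $\hat f_Y,\hat g_X$ by $f_Y,g_X$ in the two functions defining a floor. Their sum becomes

$$f_Y(x)+g_X(y)-x\cdot y+(a-\xi)\cdot(b-\eta)\ \ge\ (\rho-3\sqrt d)^2h_{k+1}^2.$$

(The last product on the left is non-negative. The rest is estimated by Lemma 3(a) and (17), with $|x-x'|$ bounded through the offset of the child.) By Lemma 5(b), there is a floor of at least $[(\rho-3\sqrt d)^2-2]h_{k+1}^2$. Since $\rho>5\sqrt d$, this is at least $2dh_{k+1}^2$, which suffices if $\omega'$ is idle. If $\omega'$ is busy, then $\rho\ge M-K_0$. We choose $M$ so that

$$(M-K_0-3\sqrt d)^2-2\ge K_1.$$

Thus (15) holds in every case.

It remains to meet (16). At a busy node of level $k=s-2$, inequality (17) and Lemmas 3(a) and 5(b) bound $u_\omega,v_\omega$ below, in the order $\preceq_k$, by constants whose sum is at least $-2h_k^2$. The same is plainly true at idle nodes. Add $(d+2)h_{s-2}^2=(d+2)B^4\tau$ to every $u_\omega$, at all levels. This preserves (15) and secures (16).

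By Lemma 5(c), the functions at level 0 exceed $F$ and $G$ by at most $CB^{d+5}\tau$. For large $B$, property (b) therefore holds whenever $\varepsilon\ge B^{d+6-2s}$. Take $B=\lceil\varepsilon^{-1/(2s-d-6)}\rceil$, having first chosen $s$ so large that

$$\frac{2s\beta+8d+2}{2s-d-6}<\beta+\alpha.$$

The size is then at most $\varepsilon^{-\beta-\alpha}$ for small $\varepsilon$. QED

The last theorem puts the two bounds together.

**Theorem 5:** Fix $d\ge1$. Let $n(\varepsilon)$ be the least size of a model of accuracy $\varepsilon$ for the cost $|x-y|^2$ on $[0,1)^d$. Then

$$\lim_{\varepsilon\to0}\frac{\log n(\varepsilon)}{\log(1/\varepsilon)}=\max\Big\{\frac{2d}3,\ d-1\Big\}.$$

The limit is unchanged if every feasible point of the model is required to give a price system.

**Proof:** By (2), the value of the model in Theorem 4 lies between $T(\mu,\nu)-\varepsilon$ and $T(\mu,\nu)$. The lower bound is Theorem 3. QED

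We close with the limits of the result. It counts variables and constraints, and makes no claim about the number of non-zero coefficients or the time needed to solve the program. The marks are chosen at random, although one successful choice serves for all $\mu$ and $\nu$. The factor $\varepsilon^{-o(1)}$ is left undetermined. Lastly, the sharing of nodes uses the bilinearity of $x\cdot y$, and we have not determined the exponent for other smooth costs.
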